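# OPTIMAL CONTROL IN NONCONVEX DOMAINS: WHEN IS MESH GRADING NECESSARY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a control constrained elliptic optimal control problem in a polygon with one reentrant corner. The post-processed control is known to converge with order $h^2$ on sufficiently graded meshes. Under the usual assumption on the active set, we determine the leading term of its error on arbitrary shape-regular meshes. If the inactive set is nonempty and the state or the adjoint state is not in $H^2$, then second order is equivalent to an explicit condition on the mesh, and the known grading condition is necessary. If both are in $H^2$, then for the Laplacian grading is superfluous for angles below $3\pi/2$, and this threshold is sharp. Under a nondegeneracy condition, a modified post-processing with one linear correction step gives order $h^2$ without grading, for every angle in $(\pi,2\pi)$.

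**Key words.** Optimal control, control constraints, corner singularities, pollution effect, lower error bounds, post-processing, superconvergence.

**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30, 65N50

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a polygonal domain with boundary $\Gamma$ and one reentrant corner. We consider the problem

$$\min_{u\in U_{\rm ad}}\ \tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|^2,\qquad U_{\rm ad}=\{u\in L^2(\Omega):a\le u\le b\},\tag{1.1}$$

with $\nu>0$, real numbers $a<b$, and $y_d\in L^\infty(\Omega)$. The state $y=Su$ solves

$$Ly:=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+\sum_ia_i\partial_iy+a_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}$$

For piecewise constant controls and piecewise linear states in convex domains, Meyer and Rösch [18] obtained a second order approximation of the optimal control by projecting the discrete adjoint state. Apel, Rösch, and Winkler [2] extended this to nonconvex polygons, using meshes whose grading parameter $\mu$ is smaller than the singular exponent $\lambda$. Maximum norm estimates [1] and three-dimensional results [3] followed. Other methods change the discretization of the state equation, by enrichment (Wang, Yang, and Xie [22]) or, for Dirichlet control, by energy correction (John, Swierczynski, and Wohlmuth [15]). These works prove upper bounds.

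For a single boundary value problem, more is known about the pollution caused by a corner. We refer to Babuška, Kellogg, and Pitkäranta [5] for inverse theorems, Wahlbin [21] for lower bounds, Blum and Rannacher [7] for expansions on structured meshes, and Egger, Rüde, and Wohlmuth [10] for energy correction.

These results do not decide whether the *control* needs a graded mesh. Both the state and the adjoint state are polluted, and the two errors are coupled and then truncated by the projection. They might cancel or be cut off. If $0\notin[a,b]$, the optimal control is even constant near the corner. We therefore ask:

*For which meshes and data does the post-processed control of [2] converge with order two? When it does not, can the post-processing take over the task of the grading?*

We show that, apart from terms of order $h^2$, the error is governed by two numbers, and that no cancellation occurs in any open part of the inactive set. For data outside a closed nowhere dense set, this gives converses to the three main estimates of [2] whenever the inactive set is nonempty. Exactly one logarithm is lost at $\mu=\lambda$. For the remaining data, the exponent $\lambda=2/3$ is critical. The second question has a positive answer under a nondegeneracy condition. To our knowledge, these are the first lower bounds for the corner pollution in (1.1), and the first second order post-processing of the standard discrete solution on ungraded meshes.

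Several tools are classical: the singular function method [20], dual singular functions [6], and the directional derivative of a projection [12]. The interaction of the first two singular functions, which produces the critical exponent, also underlies the symmetry condition in [10]. Our correction is one semismooth Newton step [13] in a larger space, in the spirit of two-grid methods [23].

Section 2 treats the continuous problem. The main results are formulated in Section 3, prepared in Section 4, and proved in Section 5. Section 6 compares them with the computations in [2].

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The constants in $\lesssim$ and $\sim$ may depend on the data and on the constants in the mesh assumptions, but not on $h$, which is assumed to be sufficiently small.

## 2. Regularity

The bounded Lipschitz polygon $\Omega$ has its only reentrant corner at the origin, with angle $\omega\in(\pi,2\pi)$. We put $r=|x|$. As in [2], the coefficients are smooth in $\bar\Omega$, the matrix $(a_{ij})$ is symmetric and uniformly positive definite, and $a_0-\frac12\sum_i\partial_ia_i\ge0$. Hence the bilinear form $B$ of $L$ is coercive on $H_0^1(\Omega)$. The adjoint $S^*$ is the solution operator of $L^*$.

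Let $L_0$ be the principal part of $L$ frozen at the origin. A linear change of variables turns $L_0$ into $-\Delta$ and $\omega$ into an angle $\omega'\in(\pi,2\pi)$. With polar coordinates $(\varrho,\varphi)$ in the new variables, set

$$\lambda=\pi/\omega'\in(\tfrac12,1),\qquad s_k=\chi_0\,\varrho^{k\lambda}\sin(k\lambda\varphi),\qquad s=s_1,$$

where $\chi_0$ is a smooth cut-off function with small support that equals one near the origin.

**Lemma 2.1.** *For $f\in L^2(\Omega)$ there is a unique decomposition*

$$Sf=\kappa(f)s+w,\qquad |\kappa(f)|+\|w\|_{H^2(\Omega)}\lesssim\|f\|.\tag{2.1}$$

*If $f\in L^\infty(\Omega)$, then $w\in C^1(\bar\Omega)$. If moreover $\kappa(f)=0$, then*

$$Sf=k's_2+v,\qquad k'\in\mathbb R,\quad r^{-\lambda}D^2v\in L^2(\Omega).\tag{2.2}$$

*The same holds for $S^*$, with a functional $\kappa^*$.*

*Proof.* This is classical corner theory [11, Chapters 4 and 5], [16]. We recall the reduction to $L_0$. Let $f\in L^p(\Omega)$ with $p\ge2$ close to $2$. Then $y=Sf$ is in $W^{2,p}$ away from the origin, and $r|D^2y|+|\nabla y|+|y|\in L^p(\Omega)$; compare [2, Lemma 2.2]. This expression bounds $|(L-L_0)y|$ up to a constant. The $W^{2,p}$ decomposition for the Laplacian gives (2.1) with $w\in W^{2,p}(\Omega)$, which proves the first two claims.

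If $f\in L^\infty(\Omega)$ and $y\in H^2(\Omega)$, the same bound gives $r^{-\lambda}L_0y\in L^2(\Omega)$. Kondrat'ev's expansion then contains the $s_k$ with $k\lambda<1+\lambda$. Since $2\lambda<1+\lambda<3\lambda$, we obtain (2.2). ∎

In particular, $S^*:L^2(\Omega)\to L^\infty(\Omega)$ is bounded, and by duality

$$\|Sf\|\lesssim\|f\|_{L^1(\Omega)}.\tag{2.3}$$

Define $\zeta,\zeta^*\in L^2(\Omega)$ by $\kappa(f)=(f,\zeta^*)$ and $\kappa^*(f)=(f,\zeta)$.

**Lemma 2.2.** *The functions $\zeta$ and $\zeta^*$ are nonzero, $L\zeta=L^*\zeta^*=0$ in $\Omega$, and $|\zeta|+|\zeta^*|\lesssim r^{-\lambda}$.*

*Proof.* We have $L^*s\in L^2(\Omega)$, $\kappa^*(L^*s)=1$, and $\ker\kappa^*=L^*(H^2\cap H^1_0)$. Thus $\zeta\neq0$ and $L\zeta=0$.

Let $\zeta_0=\chi_0\varrho^{-\lambda}\sin\lambda\varphi$. The function $F=L\zeta_0=O(r^{-1-\lambda})$ lies in $L^p(\Omega)$ for some $p>1$, so $SF$ is bounded [2, Remark 2.3]. For $w\in H^2\cap H_0^1$, Green's formula gives

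$$(\zeta_0,L^*w)=(F,w)=(SF,L^*w).$$

Indeed, cutting off $\zeta_0$ at radius $R$ causes an extra term $O(R^{-\lambda}\max_{r<2R}|w|)$, which tends to zero. So the nonzero function $\zeta_0-SF$ is orthogonal to $\ker\kappa^*$ and is a multiple of $\zeta$. The argument for $\zeta^*$ is the same. ∎

Let $\bar u$ solve (1.1), and let $\bar y=S\bar u$ and $\bar p=S^*(\bar y-y_d)$. With the pointwise projection $\Pi$ onto $[a,b]$, the optimality condition reads

$$\bar u=\Pi q,\qquad q:=-\bar p/\nu .$$

We introduce the inactive set, the distance from the bounds, and the two singular coefficients:

$$I=\{x\in\Omega:a<q(x)<b\},\quad d=\min(|q-a|,|q-b|),\quad k_y=\kappa(\bar u),\quad k_p=\kappa^*(\bar y-y_d).$$

The set $I$ is open, and it is empty only if $\bar u\equiv a$ or $\bar u\equiv b$. If $k_y=k_p=0$, we denote the coefficients of $s_2$ in $\bar y$ and $\bar p$ by $k_y'$ and $k_p'$.

**Lemma 2.3.** *If $k_p\ne0$, then $d\gtrsim s>0$ in $\Omega\cap\{r<r_0\}$ for some $r_0>0$.*

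*Proof.* Near the origin, $s\gtrsim r^{\lambda-1}\operatorname{dist}(x,\Gamma)$, while the regular part of $\bar p$ is $O(\operatorname{dist}(x,\Gamma))$. Hence $|q|\sim s$ there. This settles a bound that equals zero. From a nonzero bound, $q$ keeps a positive distance near the origin. ∎

We use Aronszajn's unique continuation theorem [4] in the following form. Let $A$ be the principal part of $L$, and let $v_1,v_2\in H^2_{\rm loc}(\Omega)$ satisfy $\sum_i|Av_i|\lesssim\sum_i(|v_i|+|\nabla v_i|)$. If both functions vanish on a nonempty open set, then they vanish in $\Omega$.

**Lemma 2.4.** *If $I\neq\emptyset$ and either $a\ge0$ or $b\le0$, then $k_y\ne0$. For arbitrary bounds, $k_p\neq0$ for all $y_d$ in an open dense subset of $L^\infty(\Omega)$.*

*Proof.* For bounded $f\ge0$ we have $Sf\ge0$, and therefore $\kappa(f)\ge0$. Thus $\zeta^*\ge0$. By unique continuation, $\zeta^*$ does not vanish identically on $I$. If $a\ge0$, then $\bar u\ge0$ in $\Omega$ and $\bar u>0$ in $I$, so $k_y>0$. The case $b\le0$ is analogous.

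The differences of two solutions of (1.1) satisfy $\nu\|\delta u\|^2+\|\delta y\|^2\le(\delta y,\delta y_d)$. Hence $\|\delta y\|\le\theta\|\delta y_d\|$ with $\theta=(1+\nu/\|S\|^2)^{-1}<1$, and $k_p$ depends continuously on $y_d$. Choose $g\in L^\infty(\Omega)$ with $(g,\zeta)>\theta\|g\|\|\zeta\|$. Then $k_p$ is strictly decreasing along each line $y_d+tg$, so it vanishes at most once on that line. ∎

We next define the functions that will describe the error. Let $\mathcal C$ be the cone of all $v\in L^2(\Omega)$ with $v=0$ where $q\notin[a,b]$, $v\ge0$ where $q=a$, and $v\le0$ where $q=b$. For $(\alpha,\beta)\in\mathbb R^2$, let $U=U(\alpha,\beta)$ minimize

$$\tfrac12\|Sv-\alpha\zeta\|^2+\tfrac\nu2\|v\|^2-\beta(\zeta^*,v)$$

over $\mathcal C$. Equivalently, with the pointwise projection $\Pi_{\mathcal C}$ onto $\mathcal C$,

$$Y=SU-\alpha\zeta,\qquad Z=S^*Y-\beta\zeta^*,\qquad U=\Pi_{\mathcal C}(-Z/\nu).\tag{2.4}$$

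By strong convexity, the triple $(U,Y,Z)$ is unique and Lipschitz continuous in $(\alpha,\beta)$. It is also positively homogeneous.

**Lemma 2.5.** *Let $D\subset I$ be open and nonempty. Each of the functions $U,Y,Z$ has an $L^2(D)$-norm equivalent to $|\alpha|+|\beta|$.*

*Proof.* We have $LY=U$, $L^*Z=Y$, and $|U|\le|Z|/\nu$ in $\Omega$, and $U=-Z/\nu$ in $D$. If one of the three functions vanishes in $D$, then all of them do. Unique continuation for the pair $(Y,Z)$ gives $Y=Z=U=0$ in $\Omega$, and (2.4) implies $\alpha=\beta=0$. Homogeneity and compactness of $\{|\alpha|+|\beta|=1\}$ complete the proof. ∎

## 3. Discretization and main results

Let $(T_h)$ be any shape-regular family of conforming triangulations with $h_T:=\operatorname{diam}T\le h$. Write $r_T=\operatorname{dist}(T,0)$. The graded meshes of [2] are the special case

$$h_T\sim h^{1/\mu}\ \text{ if }r_T=0,\qquad h_T\sim hr_T^{1-\mu}\ \text{ if }r_T>0,\qquad\mu\in(0,1].\tag{3.1}$$

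Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with Galerkin solution operator $S_h$ and nodal interpolation $I_h$. Let $U_h$ be the space of piecewise constants, with $L^2$-projection $Q_h$ and centroid interpolation $R_h$.

The discrete control $\bar u_h$ solves (1.1) with $S_h$ and $U_h\cap U_{\rm ad}$ in place of $S$ and $U_{\rm ad}$. Put $P_hu=S_h^*(S_hu-y_d)$, $\bar y_h=S_h\bar u_h$, $\bar p_h=P_h\bar u_h$, and $q_h=-\bar p_h/\nu$. The discrete and the post-processed controls are then

$$\bar u_h=\Pi Q_hq_h,\qquad \tilde u_h:=\Pi q_h .$$

Let $K$ be the union of the triangles on which $q-a$ or $q-b$ takes both signs. Let $K_1\subset K$ be the union of those among them on which $\bar u\notin H^2(T)$. We use the assumption

$$\operatorname{meas}K_1\lesssim h,\tag{3.2}$$

which follows from assumption (3.7) of [2].

Define the Galerkin errors $e_h,e_h^*\in s+V_h$ of the singular function by $B(e_h,v_h)=B(v_h,e_h^*)=0$ for all $v_h\in V_h$. Set

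$$\varepsilon_h=B(e_h,e_h^*),\qquad\alpha_h=(\bar u,e_h^*),\qquad\beta_h=(\bar y-y_d,e_h),\qquad t_h=|\alpha_h|+|\beta_h|.$$

**Theorem 3.1.** *Assume (3.2), and let $(U,Y,Z)$ solve (2.4) with $(\alpha,\beta)=(\alpha_h,\beta_h)$. For every $\delta>0$ there is a constant $c_\delta$ such that*

$$\|\tilde u_h-\bar u-U\|+\|\bar u_h-R_h\bar u-U\|+\|\bar y_h-\bar y-Y\|+\|\bar p_h-\bar p-Z\|\le\delta t_h+c_\delta h^2.\tag{3.3}$$

*Let $E_h$ be any of the errors $\tilde u_h-\bar u$, $\bar u_h-R_h\bar u$, $\bar y_h-\bar y$, $\bar p_h-\bar p$. Then $\|E_h\|\lesssim t_h+h^2$, and for every nonempty open set $D\subset I$,*

$$\|E_h\|_{L^2(D)}+h^2\sim\|E_h\|+h^2\sim t_h+h^2.\tag{3.4}$$

For singular solutions, $t_h$ can be replaced by the purely geometric quantity

$$\eta_h=\sum_{T\in T_h}h_T^4\,(r_T+h_T)^{2\lambda-4}.$$

**Corollary 3.2.** *Assume (3.2), $I\ne\emptyset$, and $(k_y,k_p)\neq(0,0)$. Then (3.4) holds with $\eta_h$ in place of $t_h$. In particular, $\|E_h\|\lesssim h^2$ if and only if $\eta_h\lesssim h^2$. If $\eta_h/h^2\to\infty$, then $\varepsilon_h\sim\eta_h$ and*

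$$\varepsilon_h^{-1}(\tilde u_h-\bar u)\to U(k_y,k_p)\ne0\quad\text{in }L^2(\Omega).\tag{3.5}$$

*On the meshes (3.1), second order holds if and only if $\mu<\lambda$, and*

$$\|E_h\|_{L^2(D)}\sim\|E_h\|\sim\begin{cases}h^2|\ln h|&\text{if }\mu=\lambda,\\ h^{2\lambda/\mu}&\text{if }\mu>\lambda.\end{cases}$$

The limit in (3.5) does not depend on the meshes. By Lemma 2.4, the hypothesis on $(k_y,k_p)$ is automatic if the bounds prescribe the sign of the control.

**Remark 3.3.** Under these hypotheses, refinement in a shrinking zone is never sufficient. Suppose that for some $c>0$ the triangles with $h_T\ge ch$ cover a set $G_h$ with $\operatorname{meas}(\Omega\setminus G_h)\to0$. Then $\eta_h/h^2\gtrsim\int_{G_h}(r+h)^{2\lambda-4}\,dx\to\infty$.

The next theorem treats the remaining data.

**Theorem 3.4.** *Assume (3.2) and $k_y=k_p=0$, that is, $\bar y,\bar p\in H^2(\Omega)$. Then*

$$\|E_h\|\lesssim\begin{cases}h^2&\text{if }\lambda>2/3\text{ or }k_y'=k_p'=0,\\ h^2|\ln h|&\text{if }\lambda=2/3,\\ h^{3\lambda}&\text{if }\lambda<2/3.\end{cases}$$

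*If $L=-\Delta$ and $\omega\ge3\pi/2$, there is a quasi-uniform family, depending only on $\Omega$, on which $\|E_h\|/h^2\to\infty$ whenever the above assumptions hold, $I\neq\emptyset$, and $(k_y',k_p')\ne(0,0)$.*

We turn to the modified post-processing. Let $S_h^+$ be the Galerkin solution operator of $V_h^+=V_h+\operatorname{span}\{s\}$, and let $P_h^+u=(S_h^+)^*(S_h^+u-y_d)$. Let $U_h^0$ consist of the functions in $U_h$ that vanish wherever $\bar u_h\in\{a,b\}$. We solve the *unconstrained* problem

$$\hat u_h=\operatorname*{arg\,min}_{u\in\bar u_h+U_h^0}\ \tfrac12\|S_h^+u-y_d\|^2+\tfrac\nu2\|u\|^2\tag{3.6}$$

and define $u_h^+=\Pi(-P_h^+\hat u_h/\nu)$.

**Theorem 3.5.** *Assume that*

$$\operatorname{meas}K\lesssim h,\qquad\int_\Omega d^{-\tau}\,dx<\infty,\quad\text{where }\tau:=\frac1\lambda-1\in(0,1).\tag{3.7}$$

*Then, without any grading condition,*

$$\|\bar u-u_h^+\|+\|\bar y-S_h^+\hat u_h\|+\|\bar p-P_h^+\hat u_h\|\lesssim h^2.$$

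For example, (3.7) holds on all meshes and for all angles if $ab\neq0$ and $\nabla q\ne0$ on the level sets $\{q=a\}$ and $\{q=b\}$.

**Remark 3.6.** Problem (3.6) reduces to two unknowns. Let $Q_h^0$ be the $L^2$-projection onto $U_h^0$. The operator $H=\nu+Q_h^0S_h^*S_h$ on $U_h^0$ is the one inverted in the last step of the primal-dual active set method for $\bar u_h$. The optimality conditions give

$$H(\hat u_h-\bar u_h)=Q_h^0(P_h\hat u_h-P_h^+\hat u_h).$$

By (4.2) below, the right-hand side is a combination of $Q_h^0e_h^*$ and $Q_h^0S_h^*e_h$. Once these functions are computed, two solves with $H$ and a $2\times2$ system determine $\hat u_h$.

The singular function need not be known. The only property of $V_h^+$ used for Theorem 3.5 is that it contains $V_h$ and approximates $s$ with order $h$ in $H^1(\Omega)$. Since $\kappa(1)>0$, one may add to $V_h$, instead of $s$, any approximation of $S1$ of order $h$ in $H_0^1(\Omega)$. That function is independent of $y_d$, $\nu$, $a$, and $b$.

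## 4. Finite element estimates

**Lemma 4.1.** *We have $\varepsilon_h\sim\|e_h\|_{H^1(\Omega)}^2\sim\|e_h^*\|^2_{H^1(\Omega)}$ and*

$$0<\varepsilon_h\lesssim\eta_h\lesssim h^{2\lambda},\qquad\eta_h\lesssim\varepsilon_h+h^2.\tag{4.1}$$

*Proof.* Orthogonality gives $\varepsilon_h=B(e_h,e_h)=B(e_h^*,e_h^*)$, which is positive since $s\notin V_h$. On each triangle,

$$\|s-I_hs\|_{L^\infty(T)}+\|s-I_hs\|_{H^1(T)}\lesssim h_T^2(r_T+h_T)^{\lambda-2}.$$

For $r_T\ge h_T$ this is the standard interpolation estimate. Otherwise, the norms of $s$ and $I_hs$ are separately $O(h_T^\lambda)$. Céa's lemma gives $\varepsilon_h\lesssim\eta_h$. Moreover,

$$\eta_h\lesssim\int_{r<2h}r^{2\lambda-2}\,dx+h^2\int_{r>h}r^{2\lambda-4}\,dx\lesssim h^{2\lambda}.$$

For the last inequality in (4.1), let $\chi_0=1$ on $T$. In the transformed variables, $\nabla s$ is represented by the holomorphic function $F(z)=\lambda z^{\lambda-1}$. On the inscribed disc, with center $z_T$ and radius $\rho\sim h_T$, the power series of $F$ gives for every constant $c$

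$$\int|F-c|^2\ge\tfrac\pi2\rho^4|F'(z_T)|^2\gtrsim h_T^4(r_T+h_T)^{2\lambda-4}.$$

Functions in $V_h$ have constant gradient on $T$, so these triangles contribute $O(\varepsilon_h)$ to $\eta_h$. The others contribute $O(h^2)$. ∎

**Lemma 4.2.** *For $f\in L^2(\Omega)$ put $m=(f,e_h^*)$. Then*

$$S_h^+f=S_hf+\frac m{\varepsilon_h}e_h,\qquad\|Sf-S_h^+f\|\lesssim h^2\|f\|,\tag{4.2}$$

$$\|e_h-\varepsilon_h\zeta\|+\|e_h^*-\varepsilon_h\zeta^*\|\lesssim h\sqrt{\varepsilon_h}.\tag{4.3}$$

*If $\|f\|\lesssim1$, then*

$$|m-\varepsilon_h\kappa(f)|\lesssim h\sqrt{\varepsilon_h},\qquad\|(S-S_h)f-m\zeta\|\lesssim h^2+h\sqrt{|m|}.\tag{4.4}$$

*The analogous statements hold for the adjoint operators. In particular, $\|S-S_h\|_{L^2\to L^2}\lesssim h^{2\lambda}$.*

*Proof.* The formula for $S_h^+$ is verified by testing with $V_h$ and with $e_h^*$, which together span $V_h^+$. By (2.1), this space approximates $Sf$ and $S^*f$ in $H^1(\Omega)$ with error $O(h\|f\|)$. The Aubin–Nitsche argument proves (4.2).

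With $w$ from (2.1),

$$(f,e_h^*)=B(Sf,e_h^*)=\varepsilon_h\kappa(f)+B(w-I_hw,e_h^*).$$

The last term is $O(h\sqrt{\varepsilon_h}\|f\|)$. This and its adjoint version prove (4.3) and the first part of (4.4). Consequently,

$$\|(S-S_h)f-m\zeta\|\lesssim h^2+h|m|/\sqrt{\varepsilon_h},\qquad |m|\lesssim\varepsilon_h+h\sqrt{\varepsilon_h}.$$

If $\varepsilon_h\ge h^2$, then $|m|/\sqrt{\varepsilon_h}\lesssim\sqrt{|m|}$. Otherwise, $|m|/\sqrt{\varepsilon_h}\lesssim h$. ∎

The next two lemmas are needed only for Theorem 3.4.

**Lemma 4.3.** *Let $v\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfy $\|D^2v\|_{L^2(r<R)}\lesssim R^\gamma$ for some $\gamma>0$ and all $R>0$. Then*

$$|B(v,e_h^*)|+|B(e_h,v)|\lesssim h^2\int_h^1R^{\gamma+\lambda-2}\,dR.$$

*Proof.* Let $h\le R\lesssim1$. Lemma 2.2, (4.1), and (4.3) give

$$\|e_h\|_{L^2(r<2R)}\lesssim h^{2\lambda}R^{1-\lambda}+h^{1+\lambda}\lesssim hR^\lambda.\tag{4.5}$$

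We claim that

$$\|e_h\|_{H^1(r>R)}\lesssim M:=hR^{\lambda-1}.\tag{4.6}$$

For $R\le8h$ this follows from (4.1). For $R>8h$ we use the local energy argument of [9]. Write $e_h=\xi+\psi$ with $\xi=s-I_hs$ and $\psi\in V_h$. The interpolation estimates and (4.5) yield

$$\|\xi\|_{H^1(r>R/4)}+R^{-1}\|\psi\|_{L^2(r<2R)}\lesssim M.$$

Choose a cut-off function $\chi$ with $\chi=0$ for $r<R/2$, $\chi=1$ for $r>R$, and $|D^k\chi|\lesssim R^{-k}$. Put $X=\|\chi\psi\|_{H^1(\Omega)}$ and $j=\chi^2\psi-I_h(\chi^2\psi)$. The function $j$ is supported in $\{R/4<r<2R\}$, and

$$\|j\|_{H^1(T)}\lesssim h_T\big(R^{-2}\|\psi\|_{L^2(T)}+R^{-1}\|\chi\nabla\psi\|_{L^2(T)}\big).$$

The elementwise inverse inequality gives $|B(\psi,j)|\lesssim M(M+X)$. Also $\|I_h(\chi^2\psi)\|_{H^1(\Omega)}\lesssim M+X$. By the product rule and Galerkin orthogonality,

$$B(\chi\psi,\chi\psi)=B(\psi,\chi^2\psi)+O(M^2)=B(\psi,j)-B(\xi,I_h(\chi^2\psi))+O(M^2).$$

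Thus $X^2\lesssim M(M+X)$, which proves (4.6).

Now split $B(e_h,v)=B(e_h,v-I_hv)$ over $\{r<h\}$ and the annuli $\{R\le r<2R\}$ with $R=2^ih$. The first region contributes $O(h^{1+\gamma+\lambda})$, and each annulus contributes $O(hR^{\lambda-1}\cdot hR^\gamma)$. Summation gives the estimate for $e_h$. The proof for $e_h^*$ is the same. ∎

**Lemma 4.4.** *Let $L=-\Delta$ and $\lambda\le2/3$. There is a quasi-uniform family with $|B(e_h,s_2)|/h^2\to\infty$.*

*Proof.* Take a coarse mesh that contains an isosceles right triangle $T_0\subset\{\chi_0=1\}$ with its right angle at the origin, and use coordinates along its legs. Uniform refinement produces in $T_0$ a square grid of width $\ell\sim h$ with parallel diagonals. Fix a smaller sector, separated in angle from the legs, in which

$$|\partial_1\partial_2s_k|\sim r^{k\lambda-2},\qquad k=1,2.$$

Both derivatives have constant sign there. In the part $\sqrt h<r<r_1$ of this sector, with $r_1$ small and fixed, select the squares of a sublattice of spacing $4N\ell$. The integer $N$ is fixed below. We insert the second diagonals of these squares one at a time. All intermediate meshes are quasi-uniform with constants independent of $N$.

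Consider one step, at a square with center $x$, and put $r=|x|$. Let $G$ be the Ritz projection before the step, and let $e_k=s_k-Gs_k$. By (4.5), $\|e_1\|_{L^2(B_{cr}(x))}\lesssim hr^\lambda$ for a small fixed $c$. Since $s_2\in H^2(\Omega)$, duality gives $\|e_2\|\lesssim h^{1+\lambda}\le hr^{2\lambda}$. The interior estimate of Schatz and Wahlbin [19] for quasi-uniform meshes therefore yields

$$\|\nabla e_k\|_{L^\infty(B_{cr/2}(x))}\lesssim h\|D^2s_k\|_{L^\infty(B_{cr}(x))}+r^{-2}\|e_k\|_{L^2(B_{cr}(x))}\lesssim hr^{k\lambda-2}.$$

Let $H_k$ be the quadratic Taylor polynomial of $s_k$ at $x$. Within $2N$ grid steps of $x$, the function $Gs_k-H_k$ is harmonic for the five-point Laplacian. Its first differences there are $O(h^2r^{k\lambda-2})$, uniformly in $N$, once $h$ is so small that $N^2h\le\sqrt h$.

For a discrete harmonic function on a lattice ball of radius $N$, the differences at the center are bounded by $c/N$ times its maximum modulus [17, Section 6.3]. We apply this to a first difference of $Gs_k-H_k$. For the mixed difference $\Box v=v_{00}-v_{10}-v_{01}+v_{11}$ over the square, we obtain

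$$\Box Gs_k=\ell^2\partial_1\partial_2s_k(x)+O(N^{-1}h^2r^{k\lambda-2}).$$

Fix $N$ so large that the remainder is at most half the first term in modulus.

Let $\phi$ be the hat function of the new node. Since $s_k$ is harmonic, $B(e_k,\phi)=-B(Gs_k,\phi)=\pm\Box Gs_k$, with a sign independent of $k$. The step subtracts from $B(e_1,s_2)=B(e_1,e_2)$ the amount

$$\frac{\Box Gs_1\;\Box Gs_2}{B(\phi-G\phi,\phi-G\phi)}.$$

The denominator lies in $(0,4]$. All these amounts thus have the same sign and modulus $\gtrsim h^4r^{3\lambda-4}$. Their sum has modulus $\gtrsim h^2\int_{\sqrt h}^{r_1}r^{3\lambda-3}\,dr$, and the integral diverges as $h\to0$. For each $h$, choose whichever of the first and the last mesh gives the larger value of $|B(e_1,s_2)|$. ∎

The last lemma adapts the quadrature argument of [2, 18] to ungraded meshes.

**Lemma 4.5.** *Assume (3.2), and let $u_h^\circ=\Pi Q_hq$. Then*

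$$\|S(\bar u-u_h^\circ)\|+\|S_h(\bar u-u_h^\circ)\|\lesssim h^2,\qquad\|R_h\bar u-u_h^\circ\|\lesssim h^2+|k_p|h\sqrt{\eta_h}.$$

*Proof.* If $k_p=0$, then $q\in H^2(\Omega)\cap C^1(\bar\Omega)$. Otherwise, $K\subset\{r>r_0/2\}$ by Lemma 2.3. In both cases, $\|\nabla q\|_{L^\infty(K)}+\|D^2q\|_{L^2(K)}\lesssim1$.

Outside $K$ we have $Q_h\bar u=u_h^\circ$, because $\Pi$ is affine on the range of $q|_T$. On $K_1$ we have $|Q_h\bar u-u_h^\circ|\lesssim h$. On the other triangles of $K$ we have $|D^2\bar u|\le|D^2q|$ almost everywhere. Since $R_h-Q_h$ annihilates affine functions, it follows there that

$$|Q_h\bar u-u_h^\circ|\le|(Q_h-R_h)\bar u|+|(R_h-Q_h)q|\lesssim h_T\|D^2q\|_{L^2(T)}.$$

Summation gives $\|Q_h\bar u-u_h^\circ\|_{L^1(\Omega)}\lesssim h^2$. Furthermore, for $g\in L^2(\Omega)$,

$$(S(\bar u-Q_h\bar u),g)=(\bar u-Q_h\bar u,S^*g-Q_hS^*g)\lesssim h^2\|g\|.$$

Together with (2.3), this proves the estimate for $S$. The estimate for $S_h$ follows from $\|\bar u-u_h^\circ\|\lesssim h$, $\|S-S_h\|\lesssim h^{2\lambda}$, and $2\lambda>1$.

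Finally, $|R_h\bar u-u_h^\circ|\le|(R_h-Q_h)q|\le2\|q-I_hq\|_{L^\infty(T)}$ on $T$. We apply (2.1) and the interpolation estimate from the proof of Lemma 4.1. ∎

## 5. Loss and recovery of superconvergence

*Proof of Theorem 3.1.* We begin with the upper bound. For all $u_h\in U_h\cap U_{\rm ad}$,

$$(\bar p+\nu u_h^\circ,u_h-u_h^\circ)\ge0,\qquad(\bar p_h+\nu\bar u_h,u_h-\bar u_h)\ge0.$$

As in [2, 14], we test with $\bar u_h$ and $u_h^\circ$, respectively, and add:

$$\nu\|\bar u_h-u_h^\circ\|^2+\|S_h(\bar u_h-u_h^\circ)\|^2\le(\bar p-P_hu_h^\circ,\bar u_h-u_h^\circ).$$

Here

$$\bar p-P_hu_h^\circ=(S^*-S_h^*)(\bar y-y_d)+S_h^*(S-S_h)\bar u+S_h^*S_h(\bar u-u_h^\circ).$$

By (4.4) and Lemma 4.5, $\|\bar u_h-u_h^\circ\|\lesssim t_h+h^2$. The identities

$$\begin{aligned}\bar y_h-\bar y&=S_h(\bar u_h-u_h^\circ)+S_h(u_h^\circ-\bar u)-(S-S_h)\bar u,\\ \bar p_h-\bar p&=S_h^*(\bar y_h-\bar y)-(S^*-S_h^*)(\bar y-y_d)\end{aligned}\tag{5.1}$$

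give the same bound for the state and the adjoint state, and hence for $\tilde u_h-\bar u$.

By (4.4),

$$(\alpha_h,\beta_h)=\varepsilon_h(k_y,k_p)+O(h\sqrt{\varepsilon_h}).\tag{5.2}$$

If $(k_y,k_p)\neq(0,0)$, then Young's inequality and (4.1) imply

$$t_h+h^2\sim\varepsilon_h+h^2\sim\eta_h+h^2.\tag{5.3}$$

For all data, Lemma 4.5 therefore gives $\|R_h\bar u-u_h^\circ\|\lesssim h^2+h\sqrt{t_h}$. This completes the upper bounds and allows us to replace $R_h\bar u$ by $u_h^\circ$ in (3.3).

Suppose that (3.3) fails for some $\delta>0$. Its left-hand side is $O(t_h+h^2)$. Hence there is a sequence of meshes on which it exceeds $\delta t_h$ and $t_h/h^2\to\infty$. Since $t_h\lesssim h^{2\lambda}$, both $h$ and $t_h$ tend to zero. Along a subsequence,

$$(\alpha_h,\beta_h)/t_h\to(\alpha,\beta),\qquad v_h:=(\bar u_h-u_h^\circ)/t_h\rightharpoonup v\ \text{ in }L^2(\Omega).$$

The operator $S$ is compact, and $S_h\to S$ in norm. From (5.1) and (4.4) we obtain the strong limits

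$$\frac{\bar y_h-\bar y}{t_h}\to Y_0:=Sv-\alpha\zeta,\qquad\frac{\bar p_h-\bar p}{t_h}\to Z_0:=S^*Y_0-\beta\zeta^*.$$

Put $z=-Z_0/\nu$. Since $\Pi$ is Lipschitz continuous,

$$v_h=\frac{\Pi(Q_hq+t_hz)-\Pi Q_hq}{t_h}+o(1)\quad\text{in }L^2(\Omega).$$

The quotient is bounded by $|z|$. At points with $q\notin\{a,b\}$, it converges to $\Pi_{\mathcal C}z$.

At almost every point with $q\in\{a,b\}$, we have $\nabla q=0$, and $q\in H^2_{\rm loc}(\Omega)$ has a second order Taylor expansion [8]. At such a point, $Q_hq-q=O(h^2)=o(t_h)$, so the limit is again $\Pi_{\mathcal C}z$.

By dominated convergence, $v_h\to v=\Pi_{\mathcal C}z$ strongly. In the same way, $(\tilde u_h-\bar u)/t_h\to v$. Thus $(v,Y_0,Z_0)$ is the solution of (2.4) for $(\alpha,\beta)$. By continuity and homogeneity of that solution, the left-hand side of (3.3) is $o(t_h)$, a contradiction.

The lower bound in (3.4) follows from Lemma 2.5 and (3.3) with sufficiently small $\delta$. ∎

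*Proof of Corollary 3.2.* The first assertions follow from (3.4) and (5.3). If $\eta_h/h^2\to\infty$, then (4.1) and (5.2) give $\varepsilon_h\sim\eta_h$ and $(\alpha_h,\beta_h)/\varepsilon_h\to(k_y,k_p)$. Now (3.3) implies (3.5).

On the meshes (3.1), shape regularity gives $h_T\lesssim r_T$ whenever $r_T>0$. Hence

$$\eta_h\sim h^{2\lambda/\mu}+h^2\int_{h^{1/\mu}}^1r^{2(\lambda-\mu)-1}\,dr,$$

which yields the stated orders. ∎

*Proof of Theorem 3.4.* We have $\alpha_h=B(\bar y,e_h^*)$ and $\beta_h=B(e_h,\bar p)$. We insert (2.2) and apply Lemma 4.3 with $\gamma=\lambda$ to the remainders. Since $2\lambda>1$,

$$\alpha_h=k_y'B(s_2,e_h^*)+O(h^2),\qquad\beta_h=k_p'B(e_h,s_2)+O(h^2).$$

Lemma 4.3 applies to $s_2$ with $\gamma=2\lambda-1$, and Theorem 3.1 gives the upper bounds. For $L=-\Delta$ we have $e_h=e_h^*$, so the last assertion follows from Lemma 4.4 and (3.4). ∎

*Proof of Theorem 3.5.* The main point is that the discrete active set is accurate enough in spite of the pollution. Let $w_h\in\bar u_h+U_h^0$ equal $Q_hq$ on the triangles where $a<\bar u_h<b$. We show that

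$$\|w_h-u_h^\circ\|_{L^1(\Omega)}\lesssim h^2.\tag{5.4}$$

Put $z=q_h-q$. Theorem 3.1 gives $\|\bar y-\bar y_h\|\lesssim h^{2\lambda}$. By (5.1), (4.4), and (5.2),

$$\nu z=\varepsilon_hk_p\zeta^*+S^*(\bar y-\bar y_h)+O(h^{1+\lambda})\quad\text{in }L^2(\Omega).$$

Using Lemma 2.2 and the boundedness of $S^*:L^2\to L^\infty$, we can write $z=z_1+z_2$ with

$$|z_1|\lesssim h^{2\lambda}(1+|k_p|r^{-\lambda}),\qquad\|z_2\|\lesssim h^{1+\lambda}.\tag{5.5}$$

On each triangle, $|w_h-u_h^\circ|\le|Q_hz|$. Moreover, $w_h=u_h^\circ$ unless a bound $c\in\{a,b\}$ lies in the closed interval between $Q_hq$ and $Q_hq_h$. If this happens outside $K$, then

$$|Q_hz|\ge|Q_hq-c|=Q_h|q-c|\ge Q_hd.$$

By Jensen's inequality, $|w_h-u_h^\circ|\le(2|Q_hz|-Q_hd)_+\le Q_h(2|z|-d)_+$ outside $K$. Therefore

$$\|w_h-u_h^\circ\|_{L^1(\Omega)}\le\int_K|z|\,dx+\sum_{i=1}^2\int_\Omega\big(2|z_i|-\tfrac d2\big)_+\,dx.\tag{5.6}$$

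If $k_p\ne0$, the set $K$ stays away from the origin. In either case, the first integral is $O(h^{1+2\lambda}+h^{3/2+\lambda})=O(h^2)$.

For the other two integrals we use $(2|z_i|-d/2)_+\lesssim|z_i|^{1+\sigma}d^{-\sigma}$, which holds for every $\sigma>0$. For $z_1$ we take $\sigma=\tau$ and obtain the bound

$$h^2\int_\Omega\big(1+|k_p|^{1/\lambda}r^{-1}\big)d^{-\tau}\,dx.$$

This integral is finite by (3.7) and Lemma 2.3. Indeed, if $k_p\neq0$, then $r^{-1}d^{-\tau}\lesssim r^{\lambda-2}(\sin\lambda\varphi)^{-\tau}$ near the origin, and $\tau<1$.

For $z_2$ we take $\sigma=(1-\lambda)/(1+\lambda)$. Hölder's inequality gives the bound

$$\|z_2\|^{2/(1+\lambda)}\Big(\int_\Omega d^{-\tau}\,dx\Big)^{\lambda/(1+\lambda)}\lesssim h^2.$$

This proves (5.4).

By (5.4), (2.3), and Lemma 4.5, $\|S(\bar u-w_h)\|\lesssim h^2$. Since $w_h$ is uniformly bounded, (4.2) yields

$$\|\bar y-S_h^+w_h\|+\|\bar p-P_h^+w_h\|\lesssim h^2.\tag{5.7}$$

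Both $P_h^+\hat u_h+\nu\hat u_h$ and $\bar p+\nu w_h$ are orthogonal to $U_h^0$. Testing their difference with $\hat u_h-w_h\in U_h^0$ gives

$$\nu\|\hat u_h-w_h\|^2+\|S_h^+(\hat u_h-w_h)\|^2=(\bar p-P_h^+w_h,\hat u_h-w_h).$$

Hence $\|\hat u_h-w_h\|\lesssim h^2$, and (5.7) holds with $\hat u_h$ in place of $w_h$. The estimate for $u_h^+$ follows from the Lipschitz continuity of $\Pi$. ∎

**Remark 5.1.** The linear step (3.6) cannot be replaced by a more accurate evaluation of the adjoint state of $\bar u_h$. In the situation of (3.5), even the exact evaluation gives

$$\varepsilon_h^{-1}\Big(\Pi\big(-\tfrac1\nu S^*(S\bar u_h-y_d)\big)-\bar u\Big)\to-\tfrac1\nu S^*SU(k_y,k_p)\quad\text{in }L^2(I).$$

The limit is nonzero, since $LL^*S^*SU=U$ does not vanish identically in $I$.

## 6. Comparison with a numerical example

We report no new computations, but use Table 6.1 of [2]. That example has an additional source term, so the comparison is only an illustration. Its exact solution has $\lambda=2/3$, $k_y=1$, and $k_p=\nu$.

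On quasi-uniform meshes, Corollary 3.2 predicts the exact order $4/3$ for $\tilde u_h$. The last three reported rates are $1.36$, $1.36$, and $1.33$.

The table also shows rates well above one for the piecewise constant control, which [2] attributes to preasymptotic behavior. Theorem 3.1 identifies a mechanism for this. We have

$$\|\bar u-\bar u_h\|^2=\|\bar u-Q_h\bar u\|^2+\|Q_h\bar u-\bar u_h\|^2.$$

The proof of Lemma 4.5 gives $\|Q_h\bar u-u_h^\circ\|\lesssim h^{3/2}=o(h^{4/3})$. By (3.3), the last term is thus asymptotically equal to $\|\bar u-\tilde u_h\|^2$. Subtracting it should expose the first order approximation error, and the published values for $\mu=1$ agree with this.

| ndof | $A=\Vert\bar u-\bar u_h\Vert$ | $\tilde A=\Vert\bar u-\tilde u_h\Vert$ | $(A^2-\tilde A^2)^{1/2}$ |
|---:|:---:|:---:|:---:|
| 2673 | 2.70e−02 | 2.56e−02 | 8.6e−03 |
| 10465 | 1.09e−02 | 9.94e−03 | 4.5e−03 |
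| 41409 | 4.55e−03 | 3.88e−03 | 2.4e−03 |
| 164737 | 1.92e−03 | 1.54e−03 | 1.1e−03 |

The last column is roughly halved with each refinement. This indicates that the apparent superlinear convergence of $\bar u_h$ is the decay of the corner pollution, which still dominates on the finest mesh.
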